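\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\loynes{\theta^*}
\def\corr{\theta^\flat}

\begin{document}
\title{Kingman's bound with an estimated Loynes' exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ increments, Kingman's bound says that the waiting time,
multiplied by Loynes' exponent, is stochastically smaller than a unit
exponential. Does this remain true if the exponent is estimated from the
increments that feed the queue? We prove that it does, exactly, once the
empirical moment generating function is normalized by $n-1$ instead of $n$.
The result holds for every sample size and every exchangeable law, with no
moment or stability assumption, and it fails without the correction. For
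Markov increments we prove a bound of the same kind in which the exponential
is replaced by a Gamma law that cannot be improved.
\end{abstract}

\section{Introduction}

If $\{X(n)\}$ is a real valued increment process, then the waiting times at
a queue that starts empty are given by Lindley's recursion, $W(0)=0$ and
$W(n+1)=[W(n)+X(n+1)]^+$. Equivalently,
\begin{align}
\label{eq:suffix}
W(n)=\max_{0\le k\le n}\ \sum_{i=n-k+1}^n X(i).
\end{align}
For stationary ergodic increments with negative mean, $W(n)$ converges in
law to Loynes' distribution \cite{Loynes62}. Under the conditions of Glynn
and Whitt \cite{Glynn94}, its tail decays exponentially at the rate
$\loynes$, where
\begin{align*}
\lambda(\theta):=\lim_{n\to\infty}\frac1n\log
E\bigl[e^{\theta(X(1)+\cdots+X(n))}\bigr],
\qquad
\loynes:=\sup\{\theta:\lambda(\theta)\le0\}.
\end{align*}
Duffy and Meyn \cite{DuffyMeyn} call this rate Loynes' exponent. For
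independent increments it also gives a non-asymptotic bound, known in risk
theory as Lundberg's inequality.

\begin{theorem}[\cite{Kingman64}]
\label{thm:kingman}
If $\{X(n)\}$ is i.i.d., then $P(\loynes W(n)>x)\le e^{-x}$ for all $n$ and
all $x\ge0$.
\end{theorem}

Here and below, $\infty\cdot0:=0$ and $\sup\emptyset:=0$. Theorem
\ref{thm:kingman} allows an operator who knows $\loynes$ to quote a delay,
$x/\loynes$, that is exceeded with probability at most $e^{-x}$. When
$\loynes$ is unknown, the scheme of Duffield et al.\ \cite{Duffield95},
with blocks of length one, replaces it by
\begin{align*}
\loynes(n):=\sup\Bigl\{\theta\ge0:\frac1n\sum_{i=1}^ne^{\theta X(i)}\le1\Bigr\}.
\end{align*}

Work on this estimator has concentrated on its distance from $\loynes$.
There are central limit theorems \cite{Grandell79}\cite{Duffield95} and bias
corrections \cite{Ganesh96}. A Large Deviation Principle (LDP) was proved for
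bounded increments in \cite{Duffy05}. It was extended to finite Markov chains
and conjectured more widely in \cite{DuffyMeyn}, and then obtained for all
i.i.d.\ laws by Duffy and Williamson \cite{Duffy15}. These limit theorems fix
the law and let $n$ grow. We ask instead whether the quoted delay can be
trusted at a given $n$, however poor the estimate may be.

\section{Substituting the estimate, an exact inequality}

Suppose that you estimate Loynes' exponent from the traffic that your queue
has received, and put the estimate into Kingman's bound as if it were the
truth. How much of the guarantee do you lose?

You lose none of it, provided that you divide by $n-1$. Define
\begin{align*}
\corr(n):=\sup\Bigl\{\theta\ge0:\sum_{i=1}^ne^{\theta X(i)}\le n-1\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:main}
If $X(1),\ldots,X(n)$ are exchangeable real random variables, then for all
$x\ge0$
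\begin{align}
\label{eq:main}
P\bigl(\corr(n)W(n)>x\bigr)\le e^{-x}.
\end{align}
The uncorrected estimator satisfies the same bound on average over customers:
\begin{align}
\label{eq:average}
\frac1{n+1}\sum_{k=0}^nP\bigl(\loynes(n)W(k)>x\bigr)\le e^{-x}.
\end{align}
\end{theorem}

Examples below show that $e^{-x}$ cannot be lowered at any $x$, even for
i.i.d.\ increments, and that \eqref{eq:main} is false with $\loynes(n)$ in
place of $\corr(n)$. It is essential that the queue and the estimator see the
same data. For i.i.d.\ increments on $\{-1,+1\}$ and $n\ge2$, the estimate is
infinite with positive probability, and hence so is its product with an
independent copy of $W(n)$. Theorem \ref{thm:main} holds because a sample
that misleads the estimator also shortens the queue.

The theorem also links $\loynes(n)$ to the extremal estimator
$\log(n)/\max(1,W(1),\ldots,W(n))$ studied in \cite{Zeevi04}. By
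\eqref{eq:average} and a union bound, for every exchangeable law,
\begin{align*}
P\Bigl(\loynes(n)\max_{k\le n}W(k)>\log(n+1)+x\Bigr)\le e^{-x}.
\end{align*}

{\bf An inequality for sampling without replacement.}
Given the unordered sample, the estimates are constant and the increments
arrive in uniformly random order. So fix real numbers $x_1,\ldots,x_n$, draw
the labels $1,\ldots,n$ in uniformly random order, and let $S_k$ be the sum
of the first $k$ values drawn. Let $\tau_x$ be the first $k$ with $S_k>x$,
or $\infty$ if there is none.

\begin{theorem}
\label{thm:urn}
If $\sum_ie^{x_i}\le n-1$, then for all $x\ge0$
\begin{align}
\label{eq:wald}
E\bigl[e^{S_{\tau_x}};\ \tau_x\le n\bigr]\le1,
\end{align}
and consequently $P(\max_kS_k>x)\le e^{-x}$. For every $c<1$, there are
populations with $\sum_ie^{x_i}\le n-c$ for which \eqref{eq:wald} fails.
\end{theorem}

The closest result that we know of is Shao's extension
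\cite[Theorem 1]{Shao00} of Hoeffding's comparison \cite{Hoeffding63} between
sampling with and without replacement. It states that replacing negatively
associated summands by independent ones with the same marginals can only
increase $Eg(\max_kS_k)$, for $g$ non-decreasing and convex. Random
permutations are negatively associated \cite{JoagDev83}. Taking
$g(u)=(u-x+1)^+$ and using Theorem \ref{thm:kingman} therefore gives
$P(\max_kS_k>x)\le e\cdot e^{-x}$ when $\sum_ie^{x_i}\le n$. Theorem
\ref{thm:urn} removes the factor $e$. In a similar spirit, Ming et al.\
\cite{Ming26} have recently shown that a betting fraction can be chosen after
seeing the data at no cost in error probability. They require each factor of
their product to have conditional mean at most one, which is not so here.

Kingman's martingale proof is not available for the same reason: drawing
negative values enriches the urn in positive ones, so $e^{S_k}$ need not be a
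supermartingale. We rearrange busy cycles instead. The time reversal and the
cyclic shift used below are classical devices of fluctuation theory
\cite{Spitzer56}\cite[Chapter XII]{Feller71}.

Assume that $\sum_ie^{x_i}\le n-1$, write $\tau:=\tau_0$, and set
\begin{align*}
a:=-\sum_ix_i,\qquad p:=P(\tau>n),\qquad h:=E[e^{S_\tau};\tau\le n].
\end{align*}
As $x_i\le e^{x_i}-1$, we have $a\ge1$. Our main task is to show that
$h\le1$. For each label $i$, define a measure on $[0,\infty)$ by
\begin{align*}
u_i(B):=\sum_{k=0}^{n-1}P(\tau>k,\ -S_k\in B,\ \text{draw $k+1$ is $i$}).
\end{align*}
Summing the increments of $e^{S_k}$ and of $S_k$ up to time $\min(\tau,n)$
gives
\begin{align}
\label{eq:expsum}
h+pe^{-a}-1&=\sum_i(e^{x_i}-1)\int e^{-s}u_i(ds),\\
\label{eq:linsum}
E[S_\tau;\tau\le n]-ap&=\sum_ix_i\,u_i([0,\infty)).
\end{align}

A \emph{word} $w$ is a possibly empty sequence of $|w|$ distinct labels, and
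its \emph{depth} $s(w)$ is minus the sum of its values. Call $w$
\emph{clearing} if all its suffixes have sum at most zero. By
\eqref{eq:suffix}, these are the words that leave an initially empty queue
empty. A \emph{busy cycle} is a non-empty word with sum at most zero whose
non-empty proper prefixes have positive sums. A word is clearing if and only
if it is a concatenation of busy cycles, and the decomposition is then unique.

The event $\{\tau>k\}$ says that the first $k$ draws, read backwards, form a
clearing word. Therefore
\begin{align}
\label{eq:words}
u_i=\sum_{w\text{ clearing},\ i\notin w}\frac{(n-1-|w|)!}{n!}\,\delta_{s(w)}
\qquad\text{and}\qquad p=\frac{|G|}{n!},
\end{align}
where $G$ is the set of clearing words that use all $n$ labels. For $g\in G$,
let $s_i(g)$ be the depth of the part of $g$ that precedes the busy cycle
containing $i$.

\begin{lemma}
\label{lem:cycle}
The restriction of $u_i$ to $[0,a]$ is
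$(n!)^{-1}\sum_{g\in G}\delta_{s_i(g)}$. In particular, $u_i([0,a])=p$ for
every $i$. Moreover, $u_i((s,s+a])\le p$ for all $s\ge0$.
\end{lemma}

For the first assertion, note that $s_i(g)\in[0,a]$, and fix a clearing word
$w$ with $i\notin w$ and $s(w)\le a$. The remaining labels have sum at most
zero, and they have $(n-1-|w|)!$ circular arrangements. By \eqref{eq:words},
it is enough to show that each arrangement has exactly one rotation that is
clearing and has $i$ in its first busy cycle.

Take any rotation, with partial sums $T_1,\ldots,T_l$, and let $j$ minimize
$T_j$. The rotation that ends at position $j$ has suffix sums $T_j-T_k$ and
$T_j+T_l-T_k$. These are at most zero, so it is a concatenation of busy
cycles. The rotations that start between two of these cycles are also
clearing. No other rotation is, because it ends with a non-empty proper prefix
of a busy cycle. Exactly one of the clearing rotations starts with the cycle
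containing $i$.

For the last assertion, let $v$ be a uniformly random ordering of the labels
other than $i$. By \eqref{eq:words}, $nu_i(B)$ is the mean number of clearing
prefixes of $v$ with depth in $B$. Remove from $v$ its shortest clearing prefix
of depth greater than $s$, or all of $v$ if there is none, and call the
remainder $v'$. A clearing prefix of $v$ with depth in $(s,s+a]$ consists of
the removed part followed by a clearing prefix of $v'$ with depth at most $a$.
Given the removed part, $v'$ is uniformly ordered. It thus has the same law as
its reversal, which is a prefix of the reversal of $v$. The latter is itself
uniformly ordered, so $nu_i((s,s+a])\le nu_i([0,a])$. This proves the lemma.

The second lemma describes the effect of shuffling whole busy cycles.

\begin{lemma}
\label{lem:shuffle}
Let $z_1,\ldots,z_R\ge0$ have sum $a$, and let $d_j\ge-z_j$ satisfy
$\sum_jd_j\le-1$. Then
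\begin{align*}
\sum_jd_jq_j\le-ae^{-a},\qquad\text{where }
q_j:=\int_0^1\prod_{l\ne j}(1-t+te^{-z_l})\,dt.
\end{align*}
\end{lemma}

To see this, let $z_1$ be the largest of the $z_j$ and put $b:=a-z_1$. Let
$\Phi(t):=\prod_{l\ge2}(1-t+te^{-z_l})$, and let $\Phi_j(t)$ be the same
product without the factor $l=j$. For $j\ge2$,
\begin{align*}
q_1-q_j=(e^{-z_j}-e^{-z_1})\int_0^1t\,\Phi_j(t)\,dt\ge0,
\end{align*}
so the hypotheses on the $d_j$ give
\begin{align*}
\sum_jd_jq_j=q_1\sum_jd_j-\sum_{j\ge2}d_j(q_1-q_j)
\le-q_1+\sum_{j\ge2}z_j(e^{-z_j}-e^{-z_1})\int_0^1t\,\Phi_j(t)\,dt.
\end{align*}
Since $ze^{-z}\le1-e^{-z}$,
\begin{align*}
\sum_{j\ge2}z_je^{-z_j}\int_0^1t\,\Phi_j(t)\,dt
\le-\int_0^1t\,\Phi'(t)\,dt=q_1-e^{-b}.
\end{align*}
Also $\Phi_j(t)\ge\Phi(t)\ge e^{-bt}$, by convexity of the exponential.
Hence
\begin{align*}
\sum_jd_jq_j\le-e^{-a}\Bigl(e^{z_1}+b\int_0^1te^{b(1-t)}dt\Bigr)
\le-e^{-a}\Bigl(1+z_1+\frac b2+\frac{b^2}6\Bigr).
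\end{align*}
As $1+b/2+b^2/6\ge b$, the lemma follows.

We now prove \eqref{eq:wald}, splitting the integral in \eqref{eq:expsum} at
$a$. On $[0,a]$, use Lemma \ref{lem:cycle} and group the words of $G$ by their
unordered set of busy cycles. A group with $R$ cycles contains all $R!$ of
their orders. Let $z_j$ be the depth of cycle $j$, and let $d_j$ be the sum of
$e^{x_i}-1$ over its labels. These satisfy the hypotheses of Lemma
\ref{lem:shuffle}. If the cycles are ordered by independent uniform times in
$[0,1]$, one sees that the group average of $e^{-s_i(g)}$ is $q_j$ for every
$i$ in cycle $j$. Thus
\begin{align}
\label{eq:part1}
\sum_i(e^{x_i}-1)\int_{[0,a]}e^{-s}u_i(ds)\le-ape^{-a}.
\end{align}

On $(a,\infty)$, write $e^{x_i}-1=\Delta_i+x_i$. The $\Delta_i$ are
non-negative and their sum is at most $a-1\le a(1-e^{-a})$. The last assertion
of Lemma \ref{lem:cycle} gives
\begin{align}
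\label{eq:part2}
\sum_i\Delta_i\int_{(a,\infty)}e^{-s}u_i(ds)
\le(a-1)\,p\sum_{k\ge1}e^{-ka}\le ape^{-a}.
\end{align}
For the remaining term, observe that $\sum_ix_iu_i$ is a non-negative measure
on $(a,\infty)$, because in \eqref{eq:words} the values outside $w$ sum to
$s(w)-a$. Its mass on $[0,a]$ is $-ap$ by Lemma \ref{lem:cycle}. By
\eqref{eq:linsum}, its mass on $(a,\infty)$ is therefore
$E[S_\tau;\tau\le n]$, which is at most $E[e^{S_\tau}-1;\tau\le n]=h-1+p$.
Consequently
\begin{align}
\label{eq:part3}
\sum_ix_i\int_{(a,\infty)}e^{-s}u_i(ds)\le e^{-a}(h-1+p).
\end{align}
Substituting \eqref{eq:part1}--\eqref{eq:part3} into \eqref{eq:expsum} leaves
$h-1\le e^{-a}(h-1)$. Hence $h\le1$.

General $x$ follows by induction on $n$, the hypothesis being vacuous for
$n=1$. Condition on the draws up to time $\tau\le n$. If $S_\tau>x$, then
$\tau_x=\tau$. Otherwise, the sum of $e^{x_i}-1$ over the undrawn labels is at
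most $-1-S_\tau<-1$, so the induction hypothesis applies to them at the level
$x-S_\tau$. In both cases the conditional mean of
$e^{S_{\tau_x}}1_{\{\tau_x\le n\}}$ is at most $e^{S_\tau}$. The left hand
side of \eqref{eq:wald} is thus at most $h$. The final assertion of Theorem
\ref{thm:urn} is proved in Example (III) below.

Theorem \ref{thm:main} can now be deduced. Condition on the unordered sample.
By \eqref{eq:suffix}, $W(k)$ has the law of the largest partial sum, the empty
one included, of $k$ draws from it. If either estimate is infinite, then no
increment is positive and there is nothing to prove. If $0<\corr(n)<\infty$,
then Theorem \ref{thm:urn} with $x_i=\corr(n)X(i)$ gives \eqref{eq:main}, and
the case $\corr(n)=0$ is trivial.

For \eqref{eq:average}, take $x_i=\loynes(n)X(i)-\epsilon$ with $\epsilon>0$,
and add a label $0$ with $x_0$ so negative that $\sum_{i=0}^ne^{x_i}\le n$.
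The number of labels drawn before $0$ is uniform on $\{0,\ldots,n\}$ and
independent of the relative order of the others. Theorem \ref{thm:urn} for
these $n+1$ labels gives \eqref{eq:average} with $x+n\epsilon$ in place of $x$
on the left hand side. Letting $\epsilon\downarrow0$ completes the proof.

{\bf The cost of the correction, and forecasts.}
The correction is too small to affect the usual limit theorems.

\begin{proposition}
\label{prop:cost}
(i) If $\{X(n)\}$ is i.i.d.\ with negative mean and $\lambda$ is finite in a
neighborhood of $\loynes\in(0,\infty)$, then almost surely both estimates
converge to $\loynes$ and $n(\loynes(n)-\corr(n))\to1/\lambda'(\loynes)$.
(ii) If $n\ge2$ and $|X(i)|\ge\delta>0$ for all $i$, then either both
estimates are infinite or $0\le\loynes(n)-\corr(n)\le4/(\delta\sqrt n)$.
\end{proposition}

Let $\phi_n(\theta):=n^{-1}\sum_ie^{\theta X(i)}$. In (i), we have
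$\lambda(\loynes)=0<\lambda'(\loynes)$. By the strong law and convexity,
$\phi_n$ and $\phi_n'$ converge uniformly near $\loynes$ to $e^\lambda$ and its
derivative. The estimates therefore converge to $\loynes$ and eventually solve
$\phi_n=1$ and $\phi_n=1-1/n$. The mean value theorem gives the limit.

In (ii), if all increments are negative then both estimates are infinite.
Otherwise, let $L$ be the length of the interval between them, and suppose
that $L>0$. Inside this interval $1-1/n<\phi_n\le1$, so that
$\phi_n''\ge\delta^2\phi_n\ge\delta^2/2$. At its midpoint we obtain
$1-1/n<\phi_n\le1-\delta^2L^2/16$, as required.

Under (ii) the two sequences are exponentially equivalent. By
\cite[Theorem 4.2.13]{Dembo98}, $\{\corr(n)\}$ therefore inherits the LDP of
\cite[Theorem 2]{DuffyMeyn} for blocks of length one, with the same rate
function.

One can also quote a delay $\ell$ steps in advance. With
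$X_{\max}:=\max_{i\le n}X(i)$, put
\begin{align*}
\corr(n,\ell):=\sup\Bigl\{\theta\ge0:
\sum_{i=1}^ne^{\theta X(i)}+\ell e^{\theta X_{\max}}\le n+\ell-1\Bigr\}.
\end{align*}

\begin{corollary}
If $X(1),\ldots,X(n+\ell)$ are exchangeable, then for all $x\ge0$
\begin{align*}
P\bigl(\corr(n,\ell)W(n+\ell)>x\bigr)\le e^{-x}+\frac{\ell}{n+\ell}.
\end{align*}
\end{corollary}

Indeed, one of the last $\ell$ increments exceeds $X_{\max}$ with probability
at most $\ell/(n+\ell)$. If none does, then $\corr(n,\ell)\le\corr(n+\ell)$
and \eqref{eq:main} applies.

{\bf Markov increments.}
Let $X(n)=f(Z(n))$, where $\{Z(n)\}$ is a time-homogeneous Markov chain on a
countable set, and suppose that $Z(0),\ldots,Z(n)$ are observed. The initial
law and the transition matrix are arbitrary. Fix a set $A$ of $m<\infty$
states that includes every state with $f>0$, and put
$K:=\sum_{j\in A}f(j)^+$.

Call the portion of the path between two successive visits to $A$ a
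\emph{piece}. The reward $y(w)$ of a piece $w$ is the sum of $f$ over its
states, the initial one excluded. Let $V_j$ be the number of visits to $j$ at
times $0,\ldots,n$. For $c\in\{0,2\}$, define a matrix indexed by the visited
states of $A$, and an estimate, by
\begin{align*}
Q_c(\theta)_{i,j}:=\frac1{V_i-c}\sum_{\text{pieces $w$ from $i$ to $j$}}
e^{\theta y(w)},
\qquad
\theta_c(n):=\sup\{\theta\ge0:\rho(Q_c(\theta))\le1\},
\end{align*}
where $\rho$ is the spectral radius and pieces are counted with multiplicity.
Set $\theta_c(n):=0$ if $A$ is not visited, or if $0<V_i\le c$ for some
$i\in A$.

\begin{theorem}
\label{thm:markov}
Let $\Gamma_m$ be the sum of $m$ independent unit exponentials. For
$c\in\{0,2\}$, all $n$ and all $x\ge0$,
\begin{align}
\label{eq:markov}
P\bigl(\theta_c(n)[W(n)-K]^+>x+(2-c)m\bigr)\le P(\Gamma_m>x)
=e^{-x}\sum_{k=0}^{m-1}\frac{x^k}{k!}.
\end{align}
For $c=2$, the right hand side cannot be lowered for any $m$ or $x$.
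\end{theorem}

The case $c=0$ covers the Markov estimator of Duffy and Meyn
\cite{DuffyMeyn}. If $A$ is the whole of a finite state space, then
$Q_0(\theta)$ is entry-wise at most their tilted empirical transition matrix,
so their estimate is at most $\theta_0(n)$.

Both estimates are consistent for a finite irreducible chain with negative
mean and $\loynes<\infty$. In that case $Q_c(\theta)$ converges almost surely
to the corresponding matrix $F(\theta)$ of expectations over one piece. The
Perron vector $v$ of the tilted transition matrix satisfies
$v(i)=E_i[e^{\theta y-\lambda(\theta)T}v(Z(T))]$, where $T\ge1$ and $y$ are
the duration and reward of the piece. Hence $\rho(F(\theta))-1$ has the sign
of $\lambda(\theta)$. Consistency follows, as $\rho(Q_c(\theta))$ is
log-convex in $\theta$ \cite{Kingman61}.

To prove \eqref{eq:markov}, we first note a consequence of Theorem
\ref{thm:urn}. For any finite population,
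\begin{align}
\label{eq:shift}
P\Bigl(\max_kS_k>x+\kappa\Bigr)\le e^{-x},\qquad
\kappa:=\Bigl[1+\sum_i(e^{x_i}-1)\Bigr]^+.
\end{align}
To obtain this, pad the population with zeros to size $N$, which does not
change the law of the maximum, and subtract $\log(1+\kappa/(N-1))$ from every
value. Theorem \ref{thm:urn} now applies. The partial sums have moved by at
most $N\log(1+\kappa/(N-1))$, which tends to $\kappa$ as $N\to\infty$.

Next we find independent urns in the path. For each visited $j\in A$, list the
pieces that end at $j$, from the latest to the earliest. Call the first
$V_j-1$ entries of this list \emph{free}. There is one further entry, the
first arrival at $j$, unless $j$ is the first state of $A$ to be visited.
Condition on the path up to the first visit to $A$, the path from the last
visit onwards, the first arrival pieces, and the unordered free pieces of each
list. This determines $\theta_c(n)$.

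The first arrival pieces form a spanning tree of the visited states of $A$.
The bijection of van Aardenne-Ehrenfest and de Bruijn \cite{BEST}, applied to
the reversed path, says that every choice of orders for the free pieces comes
from exactly one path with these data. That path is recovered by repeatedly
prepending the next unused piece from the list of the current state. All such
paths have the same initial state and transition counts, so they are equally
likely. Thus the free pieces of the lists are ordered uniformly and
independently. This urn description of a Markov chain is that of Zaman
\cite{Zaman84}.

We may suppose that $\theta_c(n)>0$. Take $\theta>0$ with
$\rho(Q_c(\theta))\le1$, and take $\epsilon>0$. The row vector
$u:=(1,\ldots,1)\sum_{k\ge0}e^{-k\epsilon}Q_c(\theta)^k$ is positive and
satisfies $e^{-\epsilon}uQ_c(\theta)\le u$. Put $g_i:=u_i/(V_i-c)$, and give a
piece $w$ from $i$ to $j$ the value
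\begin{align*}
x_w:=\theta y(w)-\epsilon+\log g_i-\log g_j,
\qquad\text{so that}\qquad
\sum_{w\text{ in list }j}e^{x_w}\le V_j-c.
\end{align*}
Let $M_j\ge0$ be the largest sum of values over an initial segment of list
$j$. A list with $V_j$ entries has total value at most zero, so $M_j$ is
attained among the free pieces. For these, $\kappa\le2-c$. By
\eqref{eq:shift} and independence, $\sum_jM_j$ is stochastically smaller than
$\Gamma_m+(2-c)m$.

It remains to bound $W(n)$. If $W(n)>0$, the shortest sum attaining the
maximum in \eqref{eq:suffix} begins at a time $t$ with $X(t)>0$. Then
$Z(t)\in A$, and $W(n)$ is at most $f(Z(t))$ plus the rewards of the pieces
after $t$. We set some of these pieces aside. Start with $j$ equal to the
state at the last visit to $A$. While $j\ne Z(t)$, set aside the earliest piece
after $t$ that ends at $j$, and replace $j$ by the initial state of that piece.

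The pieces set aside form a path from $Z(t)$ to the state at the last visit,
and they end at distinct states other than $Z(t)$. A piece ending at $j$ has
reward at most $f(j)$, so together with $f(Z(t))$ they contribute at most $K$.
The other pieces after $t$ enter and leave each state equally often, so their
terms $\log g$ cancel. Moreover, those that end at $j$ form an initial segment
of list $j$. It follows that
\begin{align*}
\theta[W(n)-K]^+\le n\epsilon+\sum_jM_j.
\end{align*}
Apply the stochastic bound on $\sum_jM_j$, let $\epsilon\downarrow0$, and then
let $\theta$ increase to $\theta_c(n)$. This proves \eqref{eq:markov}.
Optimality is shown in Example (IV).

{\bf Examples.}
(I) \emph{The bound $e^{-x}$ is optimal.} Given $x\ge0$, take $\theta>x$ and
i.i.d.\ increments on $\{-1,+1\}$ with $P(X(1)=1)=1/(1+e^\theta)$. Then
$\loynes=\theta$ and $P(W(n)\ge1)\to e^{-\theta}$. By Proposition
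\ref{prop:cost}, the left hand sides of \eqref{eq:main} and
\eqref{eq:average} have lower limit at least $e^{-\theta}$. Now let
$\theta\downarrow x$.

(II) \emph{A correction is needed in \eqref{eq:main}.} Let $X(1),\ldots,X(5)$
be a uniformly random ordering of $(1,1,1,-1,-12)$. With $q=7/10$ we have
$3/q+q+q^{12}<5$, so the constant $\loynes(5)$ exceeds $\log(10/7)$. For $x$
strictly between these two numbers,
\begin{align*}
P\bigl(\loynes(5)W(5)>x\bigr)=P(W(5)\ge1)
=\frac35+\frac15\cdot\frac34\cdot\frac23=\frac7{10}>e^{-x}.
\end{align*}
Padding with zeros gives the same failure for every $n\ge5$.

(III) \emph{The constant in $n-1$ is optimal in \eqref{eq:wald}.} Let
$0<c<\beta<1$, $\epsilon>0$, $J:=\lfloor\epsilon k\rfloor$ and
$N:=1+J+k(1-\beta)$. Take $k$ values equal to $\log\beta$, $J$ values equal to
$-\infty$, and one large value $\log(N-c)$. Then $n=k+J+1$ and
$\sum_ie^{x_i}=n-c$.

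Let $r_j$ be the probability that the first $j$ draws equal $\log\beta$ and the
next is the large value. The left hand side $h$ of \eqref{eq:wald} at $x=0$
is the sum of $(N-c)r_j\beta^j$ over $j<j_0$, where $j_0$ is the least $j$
with $(N-c)\beta^j\le1$. As $k\to\infty$ we have $j_0\to\infty$. Since
$r_j\le n^{-1}(k/(k+J))^j$, the terms with $j\ge j_0$ add up to $o(1/k)$.

Mark each of the $k$ equal values independently with probability $1-\beta$.
Then $\sum_jr_j\beta^j$ is the probability that the large value precedes all
the marked and infinite ones. This is $E[1/\Xi]$, where $\Xi-1-J$ is binomial
with parameters $k$ and $1-\beta$. The function $1/\xi$ on $(0,\infty)$ lies
above its cubic Taylor polynomial at $N=E\Xi$, so
$E[1/\Xi]\ge N^{-1}+k\beta(1-\beta)N^{-3}-O(k^{-3})$. Hence
\begin{align*}
h\ge1+\frac1N\Bigl(\frac{\beta(1-\beta)}{\epsilon+1-\beta}-c\Bigr)-o(1/k),
\end{align*}
which exceeds $1$ for small $\epsilon$ and large $k$. Replacing $-\infty$ by a
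sufficiently negative number leaves $h$ unchanged and alters $c$ by as little
as we please.

(IV) \emph{The Gamma law is optimal.} Consider a chain on $\{1,\ldots,m+1\}$,
with $A=\{1,\ldots,m\}$. From $i\le m$ it moves to $i+1$ with probability
$\epsilon_i\in(0,1)$ and otherwise stays put. From $m+1$ it moves to $1$. Let
$f(i)=\epsilon_i$ for $i\le m$ and $f(m+1)=-L$. As $L\to\infty$, the almost
sure limit $F(1)$ of $Q_2(1)$ tends to a triangular matrix with diagonal entries
$(1-\epsilon_i)e^{\epsilon_i}<1$. So for large $L$, almost surely
$\theta_2(n)\ge1$ for all large $n$.

When $Z(n)=m$, the waiting time is at least the reward collected since the
last visit to $m+1$. The left hand side of \eqref{eq:markov} with $c=2$
therefore has lower limit at least
\begin{align*}
\frac{1/\epsilon_m}{1+\sum_i1/\epsilon_i}\,
P\Bigl(\sum_{i=1}^m\epsilon_iH_i>x+K\Bigr),
\end{align*}
where the $H_i$ are independent and geometric with means $1/\epsilon_i$. Take
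$\epsilon_m=\epsilon^2$ and $\epsilon_i=\epsilon$ for $i<m$. As
$\epsilon\downarrow0$, we have $K\to0$ and the display tends to
$P(\Gamma_m>x)$.

{\bf Further questions.}
Example (III) identifies the best correction for \eqref{eq:wald}, but not for
the tail bound \eqref{eq:main}. The least $c$ for which $n-1$ can be replaced
there by $n-c$ lies in $(0,1]$, and we have not determined it. Example (II) is
exchangeable but not independent. Is any correction needed for i.i.d.\
increments?

Does \eqref{eq:wald} hold for all stopping times, and not only for first
passage times? Finally, is there an analogue of Theorem \ref{thm:markov} when
the chain is hidden and the estimator is built from blocks, as in
\cite{Duffield95}?

\end{document}
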